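\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{The sharp Hotelling-Solomons inequality\\ for the spatial median}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a random vector have a finite nonzero covariance matrix with largest eigenvalue $\lambda$ and trace $r\lambda$. The Hotelling-Solomons argument bounds the squared distance between its mean and its spatial median by $r\lambda$. We show that, for every covariance matrix, the best possible bound is $z\lambda$, where $z\le r^{1/3}$ is the positive root of $z^3+z^2-z=r$. For the average of $n$ independent copies, the best bound is $\lambda\{(2r)^{1/(2n+1)}-1\}$ up to absolute constants. We then determine the worst-case error of the geometric median-of-means estimator within a factor of order $\log(2r)$, provided that the number of blocks exceeds a constant multiple of the logarithm of the inverse error probability.
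\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $X$ be a random vector in $\R^d$ with mean $\mu$ and finite covariance matrix $\Sigma\neq0$. The largest eigenvalue, the total variance and the effective rank are
\[
\lambda=\|\Sigma\|,\qquad \tau=\tr\Sigma,\qquad r=\tau/\lambda\in[1,d].
\]
A spatial (or geometric) median of $X$ is a minimizer $m$ of $x\mapsto\E|X-x|$, where $|\cdot|$ is the Euclidean norm. A data set is covered by taking its empirical distribution. The definition of $m$ and Jensen's inequality give
\begin{equation}\label{classical}
|m-\mu|\le\E|X-m|\le\E|X-\mu|\le\tau^{1/2}=(r\lambda)^{1/2}.
\end{equation}
For $d=1$ this is the inequality of \cite{HS}. For a set of $N\ge3$ real numbers, with the midpoint convention for the median, the right-hand side can be multiplied by
\[
\Bigl(\frac{N-1}{N+1}\Bigr)^{1/2}\ \text{ for odd }N,\qquad
\Bigl(\frac{N-2}{N+2}\Bigr)^{1/2}\ \text{ for even }N.
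\]
The first factor goes back to \cite{Majindar} and \cite{Hawkins}, and the second is due to \cite{Maruyama}. Both are best possible.

For $d>1$, the bound \eqref{classical} involves the variance in all directions, although $m-\mu$ points in only one. \cite{MS} wrote $m$ as a mean weighted by $|X-m|^{-1}$ and obtained, under regularity conditions,
\[
|m-\mu|\le\lambda^{1/2}\,\frac{(\E|X-m|^{-2})^{1/2}}{\E|X-m|^{-1}}.
\]
They bounded the ratio for several classes of distributions through small ball estimates. \cite{SD} showed that $m$ is close to $\mu$ in high dimension when the dependence among the coordinates is suitably limited. When only $\Sigma$ is given, we know of no earlier improvement of \eqref{classical}.

The question matters in robust estimation. Split $N=nk$ independent copies of $X$ into $k$ blocks of size $n$, and let $\hat\mu$ be a measurably chosen spatial median of the $k$ block means. This is the geometric median-of-means estimator. \cite{Minsker} proved that, for $k$ of order $u$, its error is at most of order
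\begin{equation}\label{minsker}
(\tau u/N)^{1/2}
\end{equation}
with probability at least $1-e^{-u}$. \cite{MS} improved this under further distributional assumptions. A different and more complicated estimator, due to \cite{LM}, attains the optimal sub-Gaussian order
\begin{equation}\label{subgauss}
(\tau/N)^{1/2}+(\lambda u/N)^{1/2}
\end{equation}
for all distributions with finite covariance. To place $\hat\mu$ between \eqref{minsker} and \eqref{subgauss}, one needs a Hotelling-Solomons inequality for a block mean, because $\hat\mu$ estimates the median of a block mean rather than $\mu$.

We treat these problems assuming only that $\Sigma$ is finite. Our first result is exact, and it also covers the geometric quantiles of \cite{Chaudhuri}. For $0\le\alpha<1$, a quantile of order $\alpha$ is a minimizer of $x\mapsto\E|X-x|-w^\top x$ for some $w$ with $|w|=\alpha$.

\begin{thm}\label{thm:exact}
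Every spatial median $m$ of $X$ satisfies
\begin{equation}\label{main}
|m-\mu|^2\le z_0\lambda,\qquad\text{where } z_0>0\text{ solves } z^3+z^2-z=r.
\end{equation}
More generally, every quantile $m$ of order $\alpha$ satisfies $|m-\mu|^2\le z_\alpha\lambda$, where $z_\alpha$ is the unique positive solution of
\begin{equation}\label{Phi}
\Phi(z):=\frac{z}{z+1}\Bigl\{1+\Bigl(\frac{z+1}{z+r}\Bigr)^{1/2}\Bigr\}=1+\alpha.
\end{equation}
For every $\Sigma\ne0$ and every $\alpha\in[0,1)$, equality holds for a quantile of order $\alpha$ of some finitely supported distribution with covariance matrix $\Sigma$.
\end{thm}

We have $r^{1/3}-1/3\le z_0\le r^{1/3}$. Thus the factor $r^{1/2}$ in \eqref{classical} should be $r^{1/6}$, and \eqref{classical} is sharp only when $\Sigma$ has rank one. For example, if $\Sigma$ is the identity matrix of order $10$, then \eqref{main} gives $|m-\mu|^2\le2$ in place of $10$. Equality holds for $15$ data points. Five are at the origin, and ten form a regular simplex of circumradius $(27/2)^{1/2}$ in the hyperplane $x_1=3/\sqrt2$, centered on the first axis.

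Next let $\bar X_n$ be the average of $n$ independent copies of $X$. It has the same effective rank as $X$, but a much stronger inequality holds for it. Put
\[
\omega=(2r)^{1/(2n+1)}-1,\qquad \ell=\log(2r).
\]
Elementary estimates give
\begin{equation}\label{omega}
1/5\le\ell/3\le n\omega\le r,\qquad\text{and}\qquad n\omega\le\ell\ \text{ if } n\ge\ell.
\end{equation}

\begin{thm}\label{thm:average}
For every $n\ge1$, every spatial median $m$ of $\bar X_n$ satisfies
\[
|m-\mu|\le30\,(\lambda\omega)^{1/2}.
\]
Conversely, there is an absolute constant $c>0$ such that, for every $n$ and every $\Sigma\ne0$, some distribution with covariance matrix $\Sigma$ has $|m-\mu|\ge c\,(\lambda\omega)^{1/2}$.
\end{thm}

For fixed $n$, the exact exponent of $r$ is therefore $1/(4n+2)$. Once $n\ge\ell$, the worst case has order $(\lambda\ell/n)^{1/2}$. Letting $n\to\infty$ also shows that the medians of an infinitely divisible $X$ satisfy $|m-\mu|\le30(\lambda\ell/2)^{1/2}$.

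\begin{thm}\label{thm:mom}
There are absolute constants $c,C>0$ such that the following holds for $u\ge3$, $k\ge Cu$, $n\ge1$ and $N=nk$. With probability at least $1-e^{-u}$,
\begin{equation}\label{mom.upper}
|\hat\mu-\mu|\le C\Bigl\{\Bigl(\frac\tau N\Bigr)^{1/2}\Bigl(1+\frac{u}{\sqrt k}\Bigr)+(\lambda\omega)^{1/2}\Bigr\}.
\end{equation}
Conversely, for every $\Sigma\neq0$, some distribution with covariance matrix $\Sigma$ gives, with probability at least $e^{-u}$,
\begin{equation}\label{mom.lower}
|\hat\mu-\mu|\ge c\Bigl\{\Bigl(\frac\tau N\Bigr)^{1/2}\Bigl(1+\frac{u}{\ell\sqrt k}\Bigr)+(\lambda\omega)^{1/2}\Bigr\}.
\end{equation}
\end{thm}

The two bounds differ by the factor $\ell$ in one term, and we have not closed this gap. For $k$ of order $u$, \eqref{mom.upper} recovers \eqref{minsker}. More blocks can do much better. If $n\ge\ell$, the right-hand side of \eqref{mom.upper} has order
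\[
\begin{cases}
(\tau/N)^{1/2}+u\,(\lambda\ell/N)^{1/2} & \text{for $k$ of order } u^2,\\
(\tau/N)^{1/2}+(r\ell)^{1/4}(\lambda u/N)^{1/2} & \text{for $k$ of order } u\,(r/\ell)^{1/2}.
\end{cases}
\]
On the other hand, by \eqref{omega} and the arithmetic-geometric mean inequality, the right-hand side of \eqref{mom.lower} is at least of order $(r/\ell)^{1/4}(\lambda u/N)^{1/2}$ for every $k\ge Cu$. Hence no such $k$ makes $\hat\mu$ sub-Gaussian uniformly in $\Sigma$ and $u$. For large $N$ and the best such $k$, the coefficient of $(\lambda u/N)^{1/2}$ is $r^{1/4}$ up to logarithms, compared with $r^{1/2}$ in \eqref{minsker} and $1$ in \eqref{subgauss}.

Sections \ref{sec:exact}, \ref{sec:average} and \ref{sec:mom} contain the three proofs.

\section{Proof of Theorem 1}
\label{sec:exact}
For a unit vector $v$, let
\[
\gamma_v(y)=v^\top y/|y|\ \text{ for } y\ne0,\qquad \gamma_v(0)=-1.
\]
Then $\gamma_v(y)|y|=v^\top y$ for all $y$. The one-sided derivative of the convex function $x\mapsto\E|X-x|$ in the direction $v$ is $-\E\gamma_v(X-x)$. Hence $m$ minimizes $\E|X-x|-w^\top x$ if and only if
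\begin{equation}\label{criterion}
\E\gamma_v(X-m)\le-w^\top v\quad\text{for all unit vectors }v.
\end{equation}
Medians correspond to $w=0$.

Since $r\ge1$, the function $\Phi$ increases strictly from $0$ to $2$ on $(0,\infty)$, so $z_\alpha$ is well defined. The equation $\Phi(z)=1$ is equivalent to $z^2(z+1)=z+r$, which is the cubic in \eqref{main}.

Let $m$ be a quantile of order $\alpha$ with $\delta=|m-\mu|>0$. Put
\[
v=(\mu-m)/\delta,\qquad R=|X-m|,\qquad \gamma=\gamma_v(X-m).
\]
Then
\[
\E\gamma\le\alpha,\quad \E[R\gamma]=\delta,\quad \E[R^2\gamma^2]\le\delta^2+\lambda,\quad \E R^2=\delta^2+\tau.
\]
Let $g(x)=x/(1+\sqrt x)$. Its derivative $(1+\sqrt x/2)/(1+\sqrt x)^2$ is positive and decreasing, so $g$ is increasing and concave. As in the usual proof of Cantelli's inequality, we discard the negative part and apply the Cauchy-Schwarz inequality:
\[
\delta^2\le\bigl(\E[R\gamma;\,\gamma>0]\bigr)^2
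\le\E[1+\gamma]\ \E\Bigl[\frac{R^2\gamma^2}{1+\gamma};\,\gamma>0\Bigr]
\le(1+\alpha)\,\E[R^2g(\gamma^2)].
\]
Jensen's inequality for the probability measure with density $R^2/\E R^2$ now gives
\[
\delta^2\le(1+\alpha)(\delta^2+\tau)\,g\Bigl(\frac{\delta^2+\lambda}{\delta^2+\tau}\Bigr)
=\frac{(1+\alpha)(\delta^2+\lambda)}{1+\{(\delta^2+\lambda)/(\delta^2+\tau)\}^{1/2}}.
\]
This says that $\Phi(\delta^2/\lambda)\le1+\alpha$, and so $\delta^2\le z_\alpha\lambda$.

For the equality, let $v_1,\dots,v_d$ be orthonormal eigenvectors of $\Sigma$ with eigenvalues $\lambda=\lambda_1\ge\dots\ge\lambda_d$. For $z>0$, put $p=z/(1+z)$ and $h=(\lambda z)^{1/2}/p$. Let $P_z$ be the distribution of
\begin{equation}\label{Pz}
X=B\,(hv_1+\xi),\qquad \xi=\sum_{i=2}^d\varepsilon_i(\lambda_i/p)^{1/2}v_i,
\end{equation}
where $B$ is a Bernoulli variable with mean $p$, the $\varepsilon_i$ are symmetric signs, and all are independent. The mean of $P_z$ is $(\lambda z)^{1/2}v_1$. Since $h^2p(1-p)=\lambda$, its covariance matrix is $\Sigma$. Further, $h^2=\lambda(z+1)/p$ and $|hv_1+\xi|^2=\lambda(z+r)/p$. By the symmetry of $\xi$,
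\[
\E\gamma_v(X)=p\Bigl(\frac{z+1}{z+r}\Bigr)^{1/2}v_1^\top v-(1-p)
=\{\Phi(z)-1\}\,v_1^\top v-(1-p)(1-v_1^\top v).
\]
For $z=z_\alpha$, this shows that \eqref{criterion} holds with $m=0$ and $w=-\alpha v_1$. The origin is therefore a quantile of order $\alpha$ at squared distance $z_\alpha\lambda$ from the mean. This proves Theorem \ref{thm:exact}.

\section{Proof of Theorem 2}
\label{sec:average}
For the upper bound, assume $\mu=0$. Let $X_1,\dots,X_n$ be independent copies of $X$. For $D>0$ and a unit vector $v$, put
\begin{equation}\label{notation}
\begin{gathered}
Z=\sum_{i=1}^nX_i,\qquad W=\Bigl(D^2+\sum_{i=1}^n|X_i|^2\Bigr)^{1/2},\qquad H=\sum_{i\ne j}X_i^\top X_j,\\
\rho=\E\Bigl[\frac DW\Bigr],\qquad R_v=\frac{3|v^\top Z|}{W}+\frac{|H|}{W^2}.
\end{gathered}
\end{equation}
The idea is to replace the weight $1/|Z+Dv|$ in \eqref{criterion} by $1/W$. The new weight is a mixture of product weights, each of which preserves independence.

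With $S=Z+Dv$, we have $|S|^2=W^2+2Dv^\top Z+H$. Since $|1-x|\le|1-x^2|$ for $x\ge0$,
\[
\Bigl|\gamma_v(S)-\frac{D+v^\top Z}{W}\Bigr|
=|\gamma_v(S)|\,\Bigl|1-\frac{|S|}W\Bigr|\le\frac{|2Dv^\top Z+H|}{W^2}.
\]
As $D\le W$, it follows that
\begin{equation}\label{pointwise}
\gamma_v(Z+Dv)\ge D/W-R_v.
\end{equation}
Take $D=30n(\lambda\omega)^{1/2}$. By \eqref{pointwise} and Lemma \ref{lem:key} below, $\E\gamma_v(Z+Dv)>0$ for every $v$. Suppose that a median $m$ of $\bar X_n$ has $n|m|\ge D$, and take $v=-m/|m|$. The function $x\mapsto\gamma_v(Z+xv)$ is nondecreasing, so
\begin{equation}\label{monotone}
\E\gamma_v(Z-nm)\ge\E\gamma_v(Z+Dv)>0.
\end{equation}
This contradicts \eqref{criterion}, because $nm$ is a median of $Z$. The upper bound follows.

For the lower bound, let $X_1,\dots,X_n$ have the distribution $P_z$ of \eqref{Pz}, with $z=c_0\omega$ and $c_0$ as in Lemma \ref{lem:atom} below. Their sum is
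\[
S=Jhv_1+T,
\]
where $J$ is binomial with parameters $n$ and $p$, and $T$ is a sum of $J$ independent copies of $\xi$. Put
\begin{equation}\label{eta}
\begin{gathered}
q=\Pr(J=0)=(1+z)^{-n},\qquad D_0=nph=n(\lambda z)^{1/2},\\
\eta=1_{\{J\ge1\}}\min\Bigl\{1,\frac{2Jh+D_0}{|T|}\Bigr\},
\end{gathered}
\end{equation}
where the minimum is $1$ if $T=0$. By the symmetry of $T$ given $J$, and by Lemma \ref{lem:atom},
\[
\E\gamma_v(S)=v_1^\top v\ \E\bigl[Jh/|S|;\,J\ge1\bigr]-q\le\E\eta-q<0
\]
for all $v$. The origin is thus the unique median of $\bar X_n$. Its distance from the mean is $(c_0\lambda\omega)^{1/2}$, which proves Theorem \ref{thm:average}.

\medskip

\begin{lemma}\label{lem:key}
Suppose $\mu=0$ and $D=an(\lambda\omega)^{1/2}$ with $a\ge30$. Then, in the notation \eqref{notation}, $\E R_v<30\rho/a$ for every unit vector $v$.
\end{lemma}
\begin{proof}
For $s>0$, let $\E_s$ denote expectation under the probability measure with density proportional to $e^{-sW^2}$. Define $y=y(s)\ge0$ by $1/(1+y)=\E e^{-s|X|^2}$. Under $\E_s$ the $X_i$ are independent, and each has density $f=(1+y)e^{-s|X|^2}\le1+y$ with respect to the original distribution. Let $\mu_s$ and $\Sigma_s$ be their mean and covariance matrix. Then $\|\Sigma_s\|\le\lambda(1+y)$. Since $\mu_s=\E[X(f-1)]$ and $\E(f-1)^2\le y$, the Cauchy-Schwarz inequality in the direction of $\mu_s$ gives $|\mu_s|^2\le\lambda y$. Hence
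\begin{equation}\label{beta}
\E_s(v^\top Z)^2\le n\|\Sigma_s\|+n^2|\mu_s|^2\le\beta^2,\qquad \beta=\beta(s):=\{n\lambda(1+2ny)\}^{1/2}.
\end{equation}
With $X_i'=X_i-\mu_s$, we have
\[
H=n(n-1)|\mu_s|^2+2(n-1)\sum_i\mu_s^\top X_i'+\sum_{i\ne j}(X_i')^{\top}X_j'.
\]
The first term is at most $\beta^2$. The second has $L^2$ norm at most $2n|\mu_s|(n\|\Sigma_s\|)^{1/2}\le\beta^2$. The third has second moment
\[
2n(n-1)\tr(\Sigma_s^2)\le2\,(n\|\Sigma_s\|)(n\tr\Sigma_s)\le2\beta^2\E_sW^2.
\]
Therefore
\begin{equation}\label{H}
\E_s|H|\le2\beta^2+\beta\,(2\E_sW^2)^{1/2}.
\end{equation}

We now average over $s$ by means of the gamma integral, a familiar device for self-normalized sums. Since $\int_0^\infty s^{\kappa-1}e^{-sW^2}ds=\Gamma(\kappa)W^{-2\kappa}$ for $\kappa>0$, the measure
\[
\nu(ds)=\frac{D}{\rho\sqrt\pi}\,s^{-1/2}\,\E[e^{-sW^2}]\,ds
\]
is a probability measure on $(0,\infty)$. For every random variable $F\ge0$,
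\begin{equation}\label{mixture}
\E\Bigl[\frac FW\Bigr]=\frac\rho D\int\E_sF\,d\nu,\qquad
\E\Bigl[\frac F{W^2}\Bigr]=\frac{\rho\sqrt\pi}D\int\sqrt s\;\E_sF\,d\nu.
\end{equation}
The same integral, together with $W\ge D$ and $\E e^{-sW^2}=e^{-sD^2}(1+y)^{-n}$, gives
\begin{equation}\label{moments}
\int s\,\E_sW^2\,d\nu=\frac12,\qquad \int s\,d\nu\le\frac1{2D^2},\qquad \int(1+y)^n\,d\nu=\frac1\rho.
\end{equation}

By \eqref{omega}, $1+\omega\le6n\omega$. Also $2r=(1+\omega)^{2n+1}$ and $(1+\omega)^{2n}\ge2^{2/3}>3/2$. Jensen's inequality therefore yields
\begin{equation}\label{rho}
\frac1{\rho^2}\le1+\frac{n\tau}{D^2}=1+\frac{r}{a^2n\omega}
\le\Bigl(\frac23+\frac3{a^2}\Bigr)(1+\omega)^{2n}\le(1+\omega)^{2n}.
\end{equation}
By \eqref{moments} and \eqref{rho}, the function $V=\{(1+y)/(1+\omega)\}^{n}$ satisfies $\int V\,d\nu\le1$. Put $b^2=29n^2\lambda\omega$, so that $b/D=\sqrt{29}/a$.

Suppose $n\ge2$. By concavity, $V^{1/n}=(\sqrt V)^{2/n}\le1+(2/n)\sqrt V$. Hence $y\le\omega+(2/n)(1+\omega)\sqrt V$, and Minkowski's inequality gives $(\int y^2d\nu)^{1/2}\le2\omega+2/n$. Since $n\omega\ge1/5$,
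\[
\Bigl(\int\beta^4\,d\nu\Bigr)^{1/2}\le n\lambda(5+4n\omega)\le b^2.
\]
From \eqref{beta}--\eqref{moments} and the Cauchy-Schwarz inequality we obtain
\begin{equation}\label{two}
\E\Bigl[\frac{|v^\top Z|}W\Bigr]\le\frac{\rho b}D,\qquad
\E\Bigl[\frac{|H|}{W^2}\Bigr]\le\frac{\rho\sqrt\pi}D\Bigl(\frac{\sqrt2\,b^2}D+b\Bigr).
\end{equation}
If $n=1$, then $H=0$ and $\int\beta^2d\nu\le\lambda(1+2\omega)\le b^2$, so \eqref{two} holds as well. In both cases
\[
\frac{\E R_v}\rho\le\frac{5b}D+\frac{3b^2}{D^2}=\frac{5\sqrt{29}}a+\frac{87}{a^2}<\frac{30}a.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:atom}
There is an absolute constant $c_0\in(0,1/2]$ such that, for $z=c_0\omega$, the quantities in \eqref{eta} satisfy $n\omega\le2rq^2$ and $\E\eta\le q/16$.
\end{lemma}
\begin{proof}
Since $z\le\omega/2$, convexity gives
\[
2r=(1+\omega)^{2n+1}\ge(1+z)^{2n+1}+(2n+1)(\omega-z)(1+z)^{2n}\ge(1+n\omega)\,q^{-2}.
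\]
Thus $n\omega\le2rq^2$ and $q^{-2}\le2r$.

Suppose $r>1$. Given $J=j\ge1$, the variable $|T|^2$ has mean $j(\tau-\lambda)/p$. Because $|\xi|$ is constant, its variance is
\[
2j(j-1)\sum_{i\ge2}\lambda_i^2/p^2\le2j^2\lambda(\tau-\lambda)/p^2.
\]
By Chebyshev's inequality, $|T|^2$ is less than half of its mean with probability at most $8/(r-1)$. Outside this event,
\[
\eta\le\Bigl(2\sqrt j+\frac{np}{\sqrt j}\Bigr)\Bigl\{\frac{2z}{p(r-1)}\Bigr\}^{1/2}.
\]
We have $\E\sqrt J\le(np)^{1/2}$ and
\[
\E[J^{-1/2};J\ge1]\le\bigl(\E[2/(J+1)]\bigr)^{1/2}\le\{2/(np)\}^{1/2}.
\]
Hence
\[
\E\eta\le\frac8{r-1}+5\Bigl(\frac{nz}{r-1}\Bigr)^{1/2}
\le q\Bigl\{\frac{8\sqrt{2r}}{r-1}+5\Bigl(\frac{2c_0r}{r-1}\Bigr)^{1/2}\Bigr\}.
\]
Fix $r_0\ge2$ such that the first term in braces is at most $1/32$ for $r\ge r_0$. Choose $c_0$ with $10\sqrt{c_0}\le1/32$ and $c_0r_0\le1/17$. Then $\E\eta\le q/16$ for $r\ge r_0$. For $1\le r<r_0$, \eqref{omega} gives $q\ge1-nz\ge1-c_0r_0\ge16/17$, so that $\E\eta\le1-q\le q/16$.
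\end{proof}

\section{Proof of Theorem 3}
\label{sec:mom}
We use two standard facts. Let $(f_{j,v})_v$, $j=1,\dots,k$, be independent continuous processes on the unit sphere with values in $[0,1]$, and put $G=\sup_v\sum_jf_{j,v}$. Then $G$ is self-bounding, and \citet[Theorem 6.12]{BLM} gives
\begin{equation}\label{selfbounding}
\E e^G\le\exp\{(e-1)\E G\}.
\end{equation}
Suppose also that $f_{j,v}=\varphi_j(v^\top U_j)$, where the pairs $(\varphi_j,U_j)$ are independent and each $\varphi_j$ is $K$-Lipschitz. Then symmetrization and the contraction principle \citep[Section 11.3]{BLM} give, with independent symmetric signs $\varepsilon_j$,
\begin{equation}\label{contraction}
\E G\le\sup_v\sum_j\E f_{j,v}+2K\,\E\Bigl|\sum_j\varepsilon_jU_j\Bigr|.
\end{equation}

To prove \eqref{mom.upper}, assume $\mu=0$ and put
\[
\theta=\frac{136}{\sqrt k}+\frac{16u}k,\qquad
D=\max\bigl\{480\,n(\lambda\omega)^{1/2},\ 2\theta(n\tau)^{1/2}\bigr\}.
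\]
If $C$ is large enough, $k\ge Cu$ implies $\theta\le1/2$. By Jensen's inequality and Lemma \ref{lem:key},
\[
\rho\ge\frac{D}{(D^2+n\tau)^{1/2}}\ge\theta,\qquad \E R_v\le\frac\rho{16},\qquad
\E\frac{|Z|^2}{W^2}\le1+\E\frac{|H|}{W^2}\le2.
\]
Let $Z_j$, $W_j$ and $R_{j,v}$ be the variables \eqref{notation} for the $j$th block, and take $f_{j,v}=\min\{1,R_{j,v}/2\}$. Since $\gamma_v\ge-1$ and $D/W_j\le1$, \eqref{pointwise} gives
\begin{equation}\label{sum}
\sum_{j=1}^k\gamma_v(Z_j+Dv)\ge\sum_{j=1}^k\frac D{W_j}-2G\quad\text{for all }v.
\end{equation}
Apply \eqref{contraction} with $U_j=Z_j/W_j$ and $K=3/2$. As $\rho\ge136/\sqrt k$,
\[
\E G\le k\rho/32+3\sqrt{2k}\le k\rho/16.
\]
By \eqref{selfbounding} and Markov's inequality, $\Pr(G\ge k\rho/4)\le e^{-k\rho/8}$. By Chernoff's bound for variables in $[0,1]$, $\Pr(\sum_jD/W_j\le k\rho/2)\le e^{-k\rho/8}$. Since $k\rho\ge16u$, the right-hand side of \eqref{sum} is positive with probability at least $1-2e^{-2u}\ge1-e^{-u}$. On this event, the argument in \eqref{monotone}, applied to the empirical distribution of $Z_1,\dots,Z_k$, shows that $n|\hat\mu|<D$. This is \eqref{mom.upper}.

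For \eqref{mom.lower}, put
\[
a_1=\Bigl(\frac\tau N\Bigr)^{1/2},\qquad a_2=(\lambda\omega)^{1/2},\qquad a_3=\frac u{k\ell}\Bigl(\frac\tau n\Bigr)^{1/2}.
\]
The expression in braces in \eqref{mom.lower} is $a_1+a_2+a_3$. It is enough to find, for each $i$, a distribution under which the error is at least an absolute constant times $a_i$ with probability at least $e^{-u}$. We write $S_1,\dots,S_k$ for the block sums, so that $n\hat\mu$ is a median of these points.

\smallskip
\noindent\emph{Case I: the term $a_1$.}
Consider the normal distributions $N(\mu,\Sigma)$ with $\mu$ in the range of $\Sigma$. The sample mean is minimax for every bowl-shaped loss \citep[Proposition 8.6]{vdV}. Hence
\[
\sup_\mu\Pr\bigl(|\hat\mu-\mu|^2>a_1^2/2\bigr)\ge\Pr\bigl(|\bar X_N-\mu|^2>a_1^2/2\bigr)\ge\frac1{12}>e^{-u}.
\]
The second step is the Paley-Zygmund inequality, with $\E|\bar X_N-\mu|^4\le3a_1^4$.

\smallskip
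\noindent\emph{Case II: the term $a_2$.}
Take the distribution $P_z$ with $z=c_0\omega$, and use the notation \eqref{eta}. If $kq<8$, Lemma \ref{lem:atom} gives $n\omega\le16r/k$. Then $a_2\le4a_1$, and Case I applies.

Suppose $kq\ge8$. Let $M$ be the number of blocks with $S_i=0$, and let $\eta_i$ be the value of $\eta$ in the $i$th block. By Chebyshev's inequality, $\Pr(M\le kq/2)\le1/2$. By Lemma \ref{lem:atom}, $\Pr(\sum_i\eta_i\ge kq/4)\le1/4$. Hence $M/2>\sum_i\eta_i$ with probability at least $1/4$.

Let $|x-D_0v_1|\le D_0/2$. If $S=0$, then $\gamma_{-v_1}(S-x)=v_1^\top x/|x|\ge1/2$. If $S=Jhv_1+T\ne0$, then $\gamma_{-v_1}(S-x)\ge-\eta$. Indeed, $\eta=1$ when $|T|\le D_0$, and otherwise $|S-x|\ge|T|/2$ and $v_1^\top(S-x)\le Jh$. On the above event we therefore have $\sum_i\gamma_{-v_1}(S_i-x)>0$, and by \eqref{criterion} no such $x$ is a median. Since $n\mu=D_0v_1$,
\[
|\hat\mu-\mu|>D_0/(2n)=\sqrt{c_0}\,a_2/2.
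\]

\smallskip
\noindent\emph{Case III: the term $a_3$.}
We may assume $C\ge1$, so that $u\le k$. If $u/\ell\le8$, then $a_3\le8a_1$. If $r\le4$ or $u/\ell\le8k/r$, then $a_3\le8(\lambda/n)^{1/2}\le8\sqrt5\,a_2$. In these situations an earlier case applies. Otherwise $\ell>2$, and $j=\lfloor u/(4\ell)\rfloor$ satisfies
\[
\max\{1,k/r\}\le u/(8\ell)\le j\le k.
\]
We adapt the contamination example of \citet[Proposition 2.1]{LRV}. Put $L=(n\tau)^{1/2}$. Let $\zeta$ take each of the values $\pm L$ with probability $1/(2nr)$, and let it be zero otherwise. Let $X$ be the sum of $\zeta v_1$ and an independent $N(0,\Sigma-\lambda v_1v_1^\top)$ vector. Then $X$ has mean zero and covariance matrix $\Sigma$.

Consider the event that each of the first $j$ blocks contains exactly one nonzero $\zeta$, equal to $L$, and that the other blocks contain none. Its probability is at least
\[
(2r)^{-j}\{1-1/(nr)\}^{N}\ge e^{-j\ell-2k/r}\ge e^{-2j\ell}\ge e^{-u/2}.
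\]
On this event $S_i=Lv_1+T_i$ for $i\le j$, and $S_i=T_i$ for $i>j$. Here the $T_i$ are the block sums of the normal parts, which are orthogonal to $v_1$ and independent of the event. They satisfy $\E|T_i|\le L$. By the concavity of the logarithm and $r>4$,
\begin{align*}
\E|T_i|^{-2}&=\int_0^\infty\prod_{l=2}^d(1+2sn\lambda_l)^{-1/2}\,ds\\
&\le\int_0^\infty(1+2sn\lambda)^{-(r-1)/2}\,ds=\frac1{n\lambda(r-3)}\le\frac4{L^2}.
\end{align*}
By Markov's inequality, with probability at least $1/2$ we have both $\sum_{i\le j}|T_i|\le4jL$ and $\sum_{i>j}|T_i|^{-1}\le8k/L$.

Let $|x|\le D_1:=jL/(200k)$. For $i>j$ we have $\gamma_{v_1}(T_i-x)\ge-2D_1/|T_i|$. This is trivial if $|T_i|\le2D_1$, and otherwise it follows from $|T_i-x|\ge|T_i|/2$. Since $D_1\le L/2$,
\[
\sum_{i=1}^k\gamma_{v_1}(S_i-x)\ge\sum_{i\le j}\frac{L/2}{3L/2+|T_i|}-\sum_{i>j}\frac{2D_1}{|T_i|}
\ge\frac j{11}-\frac{16j}{200}>0,
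\]
where Jensen's inequality is applied to the first sum. No such $x$ is a median. Hence $|\hat\mu-\mu|>D_1/n\ge a_3/1600$ with probability at least $e^{-u/2}/2\ge e^{-u}$. This proves Theorem \ref{thm:mom}.

\begin{thebibliography}{99}
\bibitem[Boucheron et al.(2013)]{BLM}
Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press.

\bibitem[Chaudhuri(1996)]{Chaudhuri}
Chaudhuri, P. (1996). On a geometric notion of quantiles for multivariate data. \emph{J. Amer. Statist. Assoc.} \textbf{91}, 862--872.

\bibitem[Hawkins(1971)]{Hawkins}
Hawkins, D. M. (1971). On the bounds of the range of order statistics. \emph{J. Amer. Statist. Assoc.} \textbf{66}, 644--645.

\bibitem[Hotelling and Solomons(1932)]{HS}
Hotelling, H. and Solomons, L. M. (1932). The limits of a measure of skewness. \emph{Ann. Math. Statist.} \textbf{3}, 141--142.

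\bibitem[Lai et al.(2016)]{LRV}
Lai, K. A., Rao, A. B. and Vempala, S. (2016). Agnostic estimation of mean and covariance. arXiv:1604.06968.

\bibitem[Lugosi and Mendelson(2019)]{LM}
Lugosi, G. and Mendelson, S. (2019). Sub-Gaussian estimators of the mean of a random vector. \emph{Ann. Statist.} \textbf{47}, 783--794.

\bibitem[Majindar(1962)]{Majindar}
Majindar, K. N. (1962). Improved bounds on a measure of skewness. \emph{Ann. Math. Statist.} \textbf{33}, 1192--1194.

\bibitem[Maruyama(2023)]{Maruyama}
Maruyama, Y. (2023). A sharper bound of the Hotelling-Solomons inequality. arXiv:2310.10303.

\bibitem[Minsker(2015)]{Minsker}
Minsker, S. (2015). Geometric median and robust estimation in Banach spaces. \emph{Bernoulli} \textbf{21}, 2308--2335.

\bibitem[Minsker and Strawn(2023)]{MS}
Minsker, S. and Strawn, N. (2023). The geometric median and applications to robust mean estimation. arXiv:2307.03111.

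\bibitem[Schwank and Drton(2025)]{SD}
Schwank, R. and Drton, M. (2025). On the distance between mean and geometric median in high dimensions. Preprint.

\bibitem[van der Vaart(1998)]{vdV}
van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{thebibliography}

\end{document}
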